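# Stopping at the First Minimum of the Validation Error: Sharp Bounds for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

We analyze the rule that stops training once the validation error has failed to improve for $P$ epochs. The setting is full-batch gradient descent on a nonnegative smooth loss, with a constant learning rate no larger than the inverse smoothness. The training and validation samples are independent draws of at least $n$ examples from one arbitrary population. For convex losses, we show that the stopped weights generalize as well as the best of the first $t\le n$ iterates, up to an expected error of order $t/n+t^3/n^2$ times the initial error, in any dimension. This order is exact for every fixed $P$. A second descent of constant depth therefore needs about $n^{2/3}$ epochs, and can occur that early. For convex losses with bounded gradients and bounded initial values, patience divides the cubic term by $P$, up to a factor $\log 2P$. When $P=1$ and performance is measured by a clipped loss, the rule attains, without tuning, the minimax rate for such losses when a minimizer exists. It also attains the optimal spectrum-independent rates for linear networks with bounded data.

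## 1 Introduction

The usual way to decide how long to train a network is to watch its error on a validation sample and to stop when that error no longer decreases. The decision is taken without seeing the rest of the curve. It is sound only if an early minimum is nearly as deep as the later ones.

Baldi and Chauvin (1991) took up this question for linear networks with commuting covariance matrices. They exhibited validation curves with several minima, of which the first need not be the deepest, and suggested that such cases should be rare. They asked for a theory that averages over samples, accounts for sample size, and extends to general associations and multilayer networks. Multiple minima are now familiar as epoch-wise double descent (Nakkiran *et al.* 2020; Heckel and Yilmaz 2021). Practitioners guard against them by waiting a number of epochs, called the patience, which is chosen empirically (see Prechelt 1998).

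The existing guarantees concern other procedures. Caponnetto and Yao (2010) select the global minimum of the validation error over a prescribed range. Raskutti *et al.* (2014) and Averyanov and Celisse (2020) obtain optimal rates for kernel least squares with rules based on eigenvalues or residuals. Other proposals use gradient statistics (Mahsereci *et al.* 2017; Hines and Hines 2026), or stop along a sequence of models (Ohn *et al.* 2026). We know of no distribution-free comparison of the first validation minimum with the rest of the trajectory for general convex losses.

Here we give such a comparison, with matching lower bounds. The main tool shows that the training, validation, and generalization errors have comparable increments over all time intervals at once. Its proof starts from the stability of gradient descent (Hardt *et al.* 2016; Lei and Ying 2020; Richards and Kuzborskij 2021) and uses a covariance argument of Feldman and Vondrák (2018) and Bousquet *et al.* (2020). Stability is already known to control gradients at a fixed time (Lei 2023; Nguyen-Cung and Nguyen 2026). Two further ingredients are needed here: a bound that is uniform in time without logarithmic loss, and a summation by parts that measures the benefit of patience.

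Section 2 describes the model and the stopping rule. Section 3 states and discusses the results. Section 4 lists what remains open, and the Appendix contains the proofs.

## 2 Formal Setting

**2.1 Losses and Training.** Let $\ell(w,z)$ be the loss of the weights $w\in\mathbb R^d$ on an example $z$. We draw $T$ training examples and $V$ validation examples independently from the same population, and set $n=\min(T,V)$. The averages of $\ell$ over the training sample, the validation sample, and the population are denoted by $E$, $E^V$, and $\bar E$. The symbol $\mathbb E$ denotes expectation over the samples.

Training is by gradient descent from a fixed point $w_0$, with a learning rate $\eta$ no larger than the inverse Lipschitz constant of $\nabla\ell$. Dividing the weights by $\sqrt\eta$ changes neither the errors nor the count of epochs, so we take $\eta=1$:

$$w_{k+1}=w_k-g_k,\qquad g_k=\nabla E(w_k)\tag{2.1}$$

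We write $\bar w_k$ for the same iteration applied to $\bar E$, which corresponds to unlimited data.

The standing assumptions are that $E_0=\bar E(w_0)$ is finite and that, for some $0\le\rho\le1$ and every $z$,

$$\ell\ge0,\qquad \nabla\ell\ \text{is 1-Lipschitz},\qquad \ell+\tfrac\rho2|w|^2\ \text{is convex}\tag{2.2}$$

Convex losses have $\rho=0$. For $\rho=1$ the third condition follows from the second. We call the loss *normalized* if, in addition, $|\nabla\ell|\le1$ and $\ell(w_0,z)\le1$.

Here are three examples, with inputs satisfying $|x|\le1$.

- A linear network with the LMS loss $\frac12|Wx-y|^2$ has $\rho=0$. No relation between the signal and noise covariances is needed.
- Logistic regression started at zero has $\rho=0$ and is normalized.
- Take the network $m^{-1/2}\sum_{j\le m}\pm\sigma(w^j\cdot x)$, with $m\ge2$ hidden units, fixed output signs, $|\sigma'|,|\sigma''|\le1$, and zero initial output. With the logistic loss it is normalized and has $\rho=m^{-1/2}$.

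**2.2 Stopping Rules.** An epoch $k$ is a *$P$-minimum* if

$$E^V(w_j)\ge E^V(w_k)\qquad\text{for }k<j\le k+P\tag{2.3}$$

The rule with patience $P$ returns the first $P$-minimum, denoted by $\tau_P$. In particular, $\tau_1$ is the first local minimum of the validation curve.

To measure what can be lost by stopping, define

$$\Delta(t,P)=\max_{k\le t,\ k\text{ a }P\text{-minimum}}\bar E(w_k)\;-\;\min_{j\le t}\bar E(w_j)\tag{2.4}$$

with $\Delta(t,P)=0$ if there is no $P$-minimum up to time $t$. The horizon $t$ belongs to the analysis and is not known to the rule. The letters $C$ and $c$ denote positive universal constants.

## 3 Validation Analysis

Uniqueness of the minimum cannot be the basis of a general theory. It fails even for zero initial weights and validation noise larger than the training noise, a case in which Baldi and Chauvin asserted it. (Their inequality 4.11 holds only when all rates coincide.) Indeed, take two modes in their equation 3.2, and multiply the signal and noise variances of the second by a small $\epsilon$. The first mode creates a minimum at a time of order 1, and the second creates another at a time of order $1/\epsilon$. This is the mechanism described by Heckel and Yilmaz (2021).

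Our main result bounds instead the depth of all the minima at once.

**Main result.** *Let $1\le P\le t\le n$.*

1. *Under the standing assumptions,*

$$\mathbb E\,\Delta(t,P)\le Ce^{C\rho t}E_0\left(\frac tn+\frac{t^3}{n^2}\right)\tag{3.1}$$

2. *If the loss is also normalized, then*

$$\mathbb E\,\Delta(t,P)\le Ce^{C\rho t}\left(\frac tn+\frac{t^3\log 2P}{n^2P}\right)\tag{3.2}$$

3. *Suppose that $t\ge400P$ and $T=V=n$. There are a normalized convex loss and a population for which, with probability at least $1/2$, we have $\tau_P\le t/2$ and*

$$\bar E(w_{\tau_P})-\bar E(w_t)\ge c\,\min\left(1,\ \frac tn+\frac{t^3}{n^2P}\right)\tag{3.3}$$

For normalized convex losses and fixed patience, these statements determine the worst case up to constants. The loss from stopping grows linearly in $t$ until $t\approx\sqrt n$ and cubically afterward. It tends to zero uniformly over all such problems exactly when $t=o(n^{2/3})$.

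Up to the factor $\log2P$, patience moves this threshold to $(n^2P)^{1/3}$. Likewise, a patience of order $t^2/n$ is necessary and sufficient to bring the cubic term down to the linear one. For horizons below $\sqrt n$, the first minimum already achieves the linear order.

The same upper bounds hold for the hidden-layer network of Section 2.1 when $m\ge t^2$. For an arbitrary smooth loss, equation 3.1 protects the first minimum for $c\log n$ epochs. An example in the Appendix shows that this order is also exact.

Statements 1 and 2 come from a description of the whole learning curve. Put $D_{jk}=\sum_{j\le i<k}|g_i|^2$. This quantity is within a factor 2 of the drop in training error between epochs $j$ and $k$.

**Comparison of increments.** *Let $1\le t\le3n$. There are random variables $A,B\ge0$ such that, for both $f=\bar E$ and $f=E^V$, and for all $0\le j\le k\le t$,*

$$\bigl|f(w_j)-f(w_k)-D_{jk}\bigr|\le\tfrac34D_{jk}+(k-j)A+B\tag{3.4}$$

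*Their expectations satisfy the following bounds, up to a factor $Ce^{C\rho t}$.*

a. *In general, $\mathbb EA$ and $\mathbb EB$ are at most $E_0(1/n+t^2/n^2)$.*

b. *For a normalized loss and any given $P\ge1$, they can be chosen with $\mathbb EA\le 1/n+t^2/(n^2P)$ and $\mathbb EB\le1/n+t^2\log(2P)/n^2$.*

Thus the validation error can turn upward only after the training gradient has fallen to the level of the sampling effects. For convex losses that gradient never grows again, so later progress is slow. The rule acts like a discrepancy principle for the gradient (compare Blanchard and Mathé 2012), but needs no estimate of the noise level.

It remains to see that the rule does not stop too late. With unbounded losses, a validation sample can miss rare large errors (see Lawrence *et al.* 2025). We therefore measure performance by a clipped loss $\tilde\ell$ satisfying $0\le\tilde\ell\le\min(\ell,M)$, with population mean $\tilde E$. Training and stopping still use $\ell$.

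Take $P=1$, and let $\hat w=w_{\min(\tau_1,N)}$, where $N\ge n$ is any limit on the number of epochs. The bounds below do not depend on $N$.

**Performance of the first minimum.** *The following hold for every integer $1\le t\le n/3$.*

a. *For a normalized loss,*

$$\mathbb E\,\tilde E(\hat w)\le\bar E(\bar w_t)+Ce^{C\rho t}\left(\frac tn+\frac{t^3}{n^2}\right)+C\,\frac{1+M+|\bar w_{3t}-w_0|}{\sqrt n}\tag{3.5}$$

b. *Consider a linear network with the LMS loss, $|x|,|y|\le1$, and $w_0=0$. Let $\tilde\ell$ be the loss after projecting the output on the unit ball, and let $E^*$ be the error of the regression function $\mathbb E[y|x]$. Then*

$$\mathbb E\,\tilde E(\hat w)-E^*\le C\left(\bar E(\bar w_t)-E^*+\frac tn+\frac{t^3}{n^2}\right)\tag{3.6}$$

Letting first $n$ and then $t$ tend to infinity in equation 3.5 gives $\limsup_n\mathbb E\tilde E(\hat w)\le\lim_t\bar E(\bar w_t)$ for every fixed normalized problem, convex or not.

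Suppose next that the loss is normalized and convex, and that $\bar E$ has a minimizer at distance $R$ from $w_0$. The standard bounds $\bar E(\bar w_t)\le\min\bar E+R^2/(2t)$ and $|\bar w_k-w_0|\le2R$, with $t=\lfloor\sqrt n\rfloor$, give

$$\mathbb E\,\tilde E(\hat w)\le\min\bar E+C(1+M+R^2)/\sqrt n\tag{3.7}$$

The order $n^{-1/2}$ is the minimax order of stochastic convex optimization (Nemirovski and Yudin 1983).

In case b, suppose that $\mathbb E[y|x]=W^\circ\Sigma^sx$, where $\Sigma=\mathbb E\,xx^\top$, $s\ge0$, and $W^\circ$ has Frobenius norm at most 1. Then

$$\bar E(\bar w_t)-E^*=\tfrac12|W^\circ\Sigma^{s+1/2}(I-\Sigma)^t|^2=O(t^{-2s-1})$$

Taking $t$ of order $n^{1/(2s+2)}$ in equation 3.6 gives the rate $n^{-(2s+1)/(2s+2)}$. The exponent cannot be improved without assumptions on the spectrum of $\Sigma$ (Blanchard and Mücke 2018). The first minimum attains it for all $s$ simultaneously, with no logarithmic factor.

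## 4 Conclusion

For smooth convex losses, every minimum of the validation curve is nearly as good as any other iterate, as long as the horizon is small compared with $n^{2/3}$ epochs. Beyond that horizon, memorization of individual examples can produce a minimum that is premature by a constant amount. Patience extends the horizon by about its cube root.

Several questions remain. The upper and lower bounds differ by $\log2P$ when the patience grows. The lower bound uses a specially designed loss, and particular losses may behave better. Our estimates are in expectation and make no use of spectral decay. It would also be useful to treat stochastic gradients, momentum, and training and validation samples drawn from different populations.

## Appendix: Mathematical Proofs

Fix a horizon $1\le t\le3n$. We write $X\lesssim Y$ for $X\le Ce^{C\rho t}Y$. The training examples are $z_1,\dots,z_T$, and $\ell_a=\ell(\cdot,z_a)$.

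**a. Elementary inequalities.** A convex function $F$ with $L$-Lipschitz gradient satisfies (Nesterov 2004, theorem 2.1.5)

$$|\nabla F(x)-\nabla F(y)|^2\le2L\,[F(x)-F(y)-\langle\nabla F(y),x-y\rangle]\tag{A.1}$$

Let $f=\int\ell(\cdot,z)\,d\mu(z)$, where $\mu$ is a positive measure of mass at most 1. Smoothness and nonnegativity give

$$f(x-\nabla f(x))\le f(x)-\tfrac12|\nabla f(x)|^2,\qquad|\nabla f|^2\le2f\tag{A.2}$$

Define $J_f(x,y)=\langle\nabla f(x)-\nabla f(y),x-y\rangle+2\rho|x-y|^2$. Apply equation A.1 to $\ell+\rho|w|^2/2$ with $L=1+\rho$, symmetrize in $x$ and $y$, and integrate. This yields

$$|\nabla f(x)-\nabla f(y)|^2\le\int|\nabla\ell(x,z)-\nabla\ell(y,z)|^2d\mu\le J_f(x,y)\tag{A.3}$$

Expanding the square now gives

$$|x-\nabla f(x)-y+\nabla f(y)|^2\le(1+4\rho)|x-y|^2-J_f(x,y)\tag{A.4}$$

For two consecutive iterates this reads

$$|g_{k+1}|^2\le(1+4\rho)|g_k|^2-J_E(w_k,w_{k+1})\tag{A.5}$$

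Hence $|g_k|\lesssim|g_j|$ for $j\le k\le t$. The same holds for $\bar g_k=\nabla\bar E(\bar w_k)$.

Suppose now that $x_0=y_0$ and

$$x_{k+1}-y_{k+1}=x_k-\nabla f(x_k)-y_k+\nabla f(y_k)+e_k$$

Equation A.4 first gives $|x_k-y_k|\lesssim\sum_{i<t}|e_i|$. Squaring the recursion, using equation A.4 again, and summing over $k$, we obtain

$$\max_{k\le t}|x_k-y_k|^2+\sum_{k<t}J_f(x_k,y_k)\lesssim\Bigl(\sum_{k<t}|e_k|\Bigr)^2\tag{A.6}$$

**b. Two comparisons of trajectories.** Put $\xi_k=\nabla(E-\bar E)(\bar w_k)$ and $\xi^V_k=\nabla(E^V-\bar E)(\bar w_k)$. By equation A.2, both have second moment at most $2E_0/n$. Equation A.6 with $f=E$ and $|e_k|=|\xi_k|$ gives

$$\mathbb E\Bigl[\max_{k\le t}|w_k-\bar w_k|^2+\sum_{k<t}J_E(w_k,\bar w_k)\Bigr]\lesssim E_0t^2/n\tag{A.7}$$

Next fix $a$ and replace $z_a$ by an independent example $z'$. Primes refer to the run on this modified sample. Define

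$$U_a^2=\max_{k\le t}|w_k-w_k'|^2+\sum_{k<t}|g_k-g_k'|^2+\sum_{k<t}\frac1T\sum_{b\ne a}|\nabla\ell_b(w_k)-\nabla\ell_b(w_k')|^2$$

Apply equations A.3 and A.6 with $f=T^{-1}\sum_{b\ne a}\ell_b$ and $e_k=[\nabla\ell(w_k',z')-\nabla\ell_a(w_k)]/T$. Since $g_k-g_k'=\nabla f(w_k)-\nabla f(w_k')-e_k$, we get $U_a\lesssim\sum_{k<t}|e_k|$.

By symmetry among the examples, $\mathbb E|\nabla\ell_a(w_k)|^2\le2\,\mathbb EE(w_k)\le2E_0$. Therefore

$$\mathbb EU_a^2\lesssim E_0t^2/n^2\tag{A.8}$$

For a normalized loss, $|e_k|\le2/T$. In that case every $U_a$ is bounded by one deterministic number $U\lesssim t/n$.

**c. Fluctuations along the population trajectory.** We claim that

$$\mathbb E\max_{k\le t}|\xi_k|^2+\mathbb E\max_{k\le t}|\xi_k^V|^2\lesssim E_0/n\tag{A.9}$$

Fix $j<k\le t$ and let $\delta=\bar E(\bar w_j)-\bar E(\bar w_k)$. Equation A.2 gives $\sum_{j\le i<k}|\bar g_i|^2\le2\delta$. Consequently

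$$|\bar w_j-\bar w_k|^2\le2t\delta,\qquad|\langle\bar g_k,\bar w_j-\bar w_k\rangle|\le\sum_{j\le i<k}|\bar g_k||\bar g_i|\lesssim\delta$$

Let $\psi(z)=\nabla\ell(\bar w_j,z)-\nabla\ell(\bar w_k,z)$. Apply equation A.1 to $\ell+\rho|w|^2/2$ at $x=\bar w_j$ and $y=\bar w_k$, and average over $z$. The two bounds above give $\mathbb E|\psi|^2\lesssim\delta$. Also $|\psi|^2\le2t\delta$ for every $z$.

The mean of $T$ independent copies of a centered vector $X$ has fourth moment at most $3(\mathbb E|X|^2)^2/T^2+\mathbb E|X|^4/T^3$. Since $t\le3n$, it follows that

$$\mathbb E|\xi_j-\xi_k|^4\lesssim\delta^2/n^2\tag{A.10}$$

We now chain, using the value of $\bar E$ as the clock. For each $p\ge0$, divide $[0,E_0]$ into $2^p$ equal intervals. In each interval that contains some $\bar E(\bar w_k)$ with $k\le t$, choose one such index, taking the index 0 when $p=0$. Link each chosen index to the one chosen in the parent interval.

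There are at most $2^p$ links at level $p$. By equation A.10, the largest increment of $\xi$ along them has $L^4$ norm $\lesssim2^{-p/4}\sqrt{E_0/n}$. These bounds are summable in $p$. Indices with equal values of $\bar E$ have equal $\xi$, so every $\xi_k$ is reached. Adding $\xi_0$ proves the claim for $\xi$. The proof for $\xi^V$ is identical.

**d. The remaining fluctuations.** Let $\mathbb E_a$ denote integration over $z_a$ alone, including its effect on the weights. Put

$$F_{a,k}=\nabla\ell_a(w_k)-\nabla\ell_a(\bar w_k),\qquad r_k=\frac1T\sum_a(I-\mathbb E_a)F_{a,k}$$

These definitions give

$$\frac1T\sum_a\mathbb E_a\nabla\ell_a(w_k)=g_k-\xi_k-r_k\tag{A.11}$$

The operators $I-\mathbb E_a$ are commuting orthogonal projections in $L^2$. For $a\ne b$, both projections can therefore be applied to both factors of the inner product below. By symmetry,

$$\mathbb E\langle(I-\mathbb E_a)F_{a,k},(I-\mathbb E_b)F_{b,k}\rangle\le\mathbb E|(I-\mathbb E_a)F_{b,k}|^2\le\mathbb E|\nabla\ell_b(w_k)-\nabla\ell_b(w_k')|^2$$

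where the prime refers to replacing $z_a$.

Thus the off-diagonal terms of $\sum_{k<t}\mathbb E|r_k|^2$ total at most $\mathbb EU_1^2$. By equation A.3, the diagonal terms total at most $T^{-1}\sum_{k<t}\mathbb EJ_E(w_k,\bar w_k)$. Equations A.7 and A.8 give

$$\sum_{k<t}\mathbb E|r_k|^2\lesssim E_0t^2/n^2\tag{A.12}$$

For the validation sample, define

$$r_k^V=\int_0^1\nabla(E^V-\bar E)(w_k-\theta g_k)\,d\theta-\xi_k^V$$

so that

$$(E^V-\bar E)(w_k)-(E^V-\bar E)(w_{k+1})=\langle\xi_k^V+r_k^V,g_k\rangle\tag{A.13}$$

Given the training sample, $r_k^V$ is a mean of $V$ independent centered vectors. Hence

$$V\,\mathbb E|r_k^V|^2\le\mathbb E\bigl(|\nabla\ell(w_k,z')-\nabla\ell(\bar w_k,z')|+|g_k|\bigr)^2\le3\,\mathbb E\bigl(|F_{1,k}|^2+U_1^2+|g_k|^2\bigr)$$

In the last step we replaced $w_k$ by $w_k'$ and used the fact that $(w_k',z')$ has the law of $(w_k,z_1)$. Since $\sum_k\mathbb E|g_k|^2\le2E_0$ and $t\le3n$, equations A.7 and A.8 give

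$$\sum_{k<t}\mathbb E|r_k^V|^2\lesssim E_0\,(1/n+t^2/n^2)\tag{A.14}$$

**e. Comparison of increments.** Fix $a$ and $z'$, and set

$$q_i=\nabla\ell(w_i',z'),\qquad m_i=\ell(w_i',z')+\langle q_i,w_i-w_i'\rangle$$

By smoothness, $|\ell(w_i,z')-m_i|\le U_a^2/2$. Direct expansion gives

$$m_i-m_{i+1}=\langle q_i,g_i\rangle-\bigl[\ell(w_{i+1}',z')-\ell(w_i',z')+\langle q_i,g_i'\rangle\bigr]-\langle q_{i+1}-q_i,\,w_{i+1}-w_{i+1}'\rangle\tag{A.15}$$

The bracket is at most $|g_i'|^2/2$ in absolute value. We bound the last term by an inequality of the form

$$U_a|q_{i+1}-q_i|\le|g_i'|^2/20+\alpha+\beta_i\tag{A.16}$$

Since $|q_{i+1}-q_i|\le|g_i'|$, the choice $\alpha=5U_a^2$, $\beta_i=0$ always works.

For a normalized loss there is a better choice. Let $y_i=(1+4\rho)^{-i}|g_i|^2$, and take

$$\alpha=\frac{U^2}{20P},\qquad\beta_i=\frac{5U^2|q_{i+1}-q_i|^2}{y_i'+U^2/P}\,\mathbf 1\{y_i'<400U^2\}$$

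If $y_i'\ge400U^2$, then $|g_i'|\ge20U$ and the first term of equation A.16 suffices. Otherwise equation A.16 follows from the arithmetic-geometric mean inequality and $y_i'\le|g_i'|^2$.

By equations A.3 and A.5, the sequence $y_i$ is nonincreasing and

$$\frac1T\sum_a|\nabla\ell_a(w_{i+1})-\nabla\ell_a(w_i)|^2\lesssim y_i-y_{i+1}$$

The modified sample has the same law as the original one. Using symmetry among the examples, and then comparing the sum with an integral, we find

$$\mathbb E\sum_{i<t}\beta_i\lesssim U^2\,\mathbb E\!\!\sum_{i:\,y_i<400U^2}\frac{y_i-y_{i+1}}{y_i+U^2/P}\le U^2\log(1+400P)\tag{A.17}$$

With either choice, sum equation A.15 over $j\le i<k$ and use $|g_i'|^2\le1.2|g_i|^2+6|g_i-g_i'|^2$. The result is

$$\Bigl|\ell(w_j,z')-\ell(w_k,z')-\sum_{j\le i<k}\langle q_i,g_i\rangle\Bigr|\le0.66\,D_{jk}+(k-j)\alpha+5U_a^2+\sum_{i<t}\beta_i$$

Let $\mathrm{Av}$ denote the average over $a$ and $z'$, with the original samples held fixed. Then $\mathrm{Av}\,\ell(w_i,z')=\bar E(w_i)$, and $\mathrm{Av}\,q_i=g_i-\xi_i-r_i$ by equation A.11. Equation A.13 passes from $\bar E$ to $E^V$. The resulting cross terms are bounded by

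$$(|\xi_i|+|r_i|+|\xi_i^V|+|r_i^V|)\,|g_i|\le0.09|g_i|^2+C(|\xi_i|^2+|r_i|^2+|\xi_i^V|^2+|r_i^V|^2)$$

This proves equation 3.4 with

$$A=\mathrm{Av}\,\alpha+C\max_{i\le t}(|\xi_i|^2+|\xi_i^V|^2),\qquad B=\mathrm{Av}\Bigl(5U_a^2+\sum_{i<t}\beta_i\Bigr)+C\sum_{i<t}(|r_i|^2+|r_i^V|^2)$$

The bounds on $\mathbb EA$ and $\mathbb EB$ follow from equations A.8, A.9, A.12, A.14, and A.17.

**f. Statements 1 and 2.** Use equation 3.4 with horizon $2t$, and let $k\le t$ be a $P$-minimum. Since $E^V(w_k)\le E^V(w_{k+P})$, we have $D_{k,k+P}\le4(PA+B)$.

Some $i$ in $[k,k+P)$ therefore satisfies $|g_i|^2\le4(A+B/P)$. By equation A.5, all later gradients up to time $t$ have squared norm $\lesssim A+B/P$. Hence $D_{kt}\lesssim t(A+B/P)$.

Now apply equation 3.4 to $\bar E$. For $k\le j\le t$, it gives $\bar E(w_k)-\bar E(w_j)\le\frac74D_{kt}+tA+B$. For $j<k$, it gives $\bar E(w_k)-\bar E(w_j)\le tA+B$. Thus

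$$\Delta(t,P)\lesssim t\,(A+B/P)$$

Taking expectations proves equations 3.1 and 3.2.

**g. Statement 3.** It suffices to give one example for each of the two terms. In both, $z$ is uniform on $\{1,\dots,Q\}$, each possible example has its own weight $u_z$, and all weights start at zero.

We work on the event that the $2n$ sampled examples are distinct. On this event, $E^V$ equals the loss of an example not seen in training. The losses will stay in $[0,2]$ up to time $t$, so $|\bar E-E^V|\le2n/Q$. For large $Q$ this difference is negligible, and the event has probability at least $1/2$.

For a parameter $\gamma>0$, let $\phi(x)=x^2/4$ when $|x|\le2\gamma$, and $\phi(x)=\gamma|x|-\gamma^2$ otherwise. Both losses contain the term $\phi(b-\gamma(t+2))$ in a separate weight $b$. Up to time $t$ we have $b_k=\gamma k$, and this term decreases by $\gamma^2$ per epoch.

Both losses below are convex, nonnegative, and at most 1 initially. Their gradients are 1-Lipschitz and have norm at most 1 along the trajectory. To bound the gradients everywhere, replace $\ell$ by $\inf_v[\ell(v,z)+|w-v|]$. This restricts the convex conjugate to the unit ball. It preserves the listed properties, and changes neither values nor gradients where $|\nabla\ell|\le1$.

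We also use the following observation. If $E^V$ stays at least as large as $\min_{j\le s}E^V(w_j)$ throughout $[s,s+P]$, then $\tau_P\le s$.

*The cubic term.* Put

$$s=\lfloor t/2\rfloor,\qquad p=\lceil24\sqrt P\rceil,\qquad\gamma=\min\Bigl(\frac{s}{8np},\frac1{2\sqrt t}\Bigr)$$

Since $t\ge400P$, we have $p\le s/2$ and $p^2/8\le t/5$. With one more weight $v$, take

$$\ell=\phi(b-\gamma(t+2))+\phi(v-\gamma s)+\tfrac14(1-u_z)^2+\tfrac18\bigl(v-\gamma(s-p)-u_z\bigr)_+^2\tag{A.18}$$

As long as the last term vanishes on the training sample, the trajectory is explicit. We have $v_k=\gamma k$ for $k\le s-1$, after which $v_k$ increases toward $\gamma s$. Each training example has weight $1-(1-1/(2n))^k$.

The last term does vanish there. For $k\le s/2$ we have $v_k\le\gamma(s-p)$. For $k\ge s/2$ the weights of the training examples are at least $s/(8n)\ge\gamma p$.

On the validation sample $u_z=0$, so the last term is zero at time $s-p$ and at least $\gamma^2(p-1)^2/8$ from time $s$ on. For $s\le k\le s+P$, it follows that

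$$E^V(w_k)-E^V(w_{s-p})\ge\gamma^2\left[\frac{(p-1)^2}8-2p-P\right]>0$$

Hence $\tau_P\le s$. The last term of equation A.18 never exceeds $\gamma^2p^2/8$, and the second term is nonincreasing in time. Therefore

$$E^V(w_{\tau_P})-E^V(w_t)\ge\gamma^2(t-s-p^2/8)\ge0.3\,\gamma^2t\ge c\min\Bigl(1,\frac{t^3}{n^2P}\Bigr)$$

*The linear term.* Put $s=\lfloor t/400\rfloor\ge P$ and $\gamma^2=1/(240n)$, and take

$$\ell=\phi(b-\gamma(t+2))+\tfrac14(1-u_z)^2+\frac{|u|^2}{4s}\tag{A.19}$$

At time $k$, each training example has weight

$$\frac s{n+s}\left[1-\Bigl(1-\frac1{2n}-\frac1{2s}\Bigr)^k\right]$$

The last term of equation A.19 is thus always at most $s/(4n)$, and it is at least $s/(120n)=2s\gamma^2$ for $k\ge s$. It follows that $E^V(w_k)\ge E^V(w_0)$ for $s\le k\le2s$, so $\tau_P\le s$. Finally,

$$E^V(w_{\tau_P})-E^V(w_t)\ge\gamma^2(t-s)-\frac s{4n}\ge\frac t{300n}$$

This completes the proof of statement 3.

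*A nonconvex example.* In equation A.19, take $s=1$, replace the first term by $(1+\cos b)/4$, and start from $b_0=1/n$. The standing assumptions hold with $\rho=1/4$. The first step raises the last term by $1/(16n)$ and lowers the first by $O(n^{-2})$, so $\tau_1=0$ for large $n$. However, $b_{k+1}=b_k+\frac14\sin b_k$ passes $\pi/2$ after $O(\log n)$ epochs. By then the generalization error has fallen by at least $1/5$, for large $n$ and $Q$.

**h. Performance of the first minimum.** Let $t\le n/3$, and use the preceding estimates with horizon $3t$. We first show that

$$\mathbb E\bar E(w_{3t})-\bar E(\bar w_t)\lesssim E_0t/n\tag{A.20}$$

Let $\delta=\bar E(\bar w_t)-\bar E(\bar w_{2t})$. For $2t\le k<3t$, equations A.2 and A.5 give $\bar E(\bar w_k)\le\bar E(\bar w_t)-\delta$ and $|\bar g_k|^2\lesssim\delta/t$. The convexity condition in equation 2.2 gives

$$E(w_{3t})\le E(w_k)\le E(\bar w_k)+\langle\bar g_k+\xi_k,w_k-\bar w_k\rangle+J_E(w_k,\bar w_k)$$

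Averaging over these $k$ and using equation A.7, we obtain

$$\mathbb EE(w_{3t})-\bar E(\bar w_t)+\delta\lesssim\sqrt{\delta E_0t/n}+E_0t/n$$

The square root is absorbed by $\delta$ and the last term. To pass from $E$ to $\bar E$, note that

$$\mathbb E(\bar E-E)(w_{3t})=\mathbb E[\ell(w_{3t},z')-\ell(w_{3t}',z')]\le\mathbb E\bigl[|q_{3t}|U_a+U_a^2/2\bigr]\lesssim E_0t/n$$

This proves equation A.20.

Put $\tau=\min(\tau_1,N)$. If $\tau<3t$, then

$$\tilde E(\hat w)\le\bar E(w_{3t})+\Delta(3t,1)\tag{A.21}$$

For $\tau\ge3t$ we use the idea of testing in a fixed order, as in Bates *et al.* (2021). Condition on the training sample. Given a level $h$, let $K$ be the first $k\ge3t$ with $\tilde E(w_k)>h$. This index does not depend on the validation sample.

If $\tau\ge3t$ and $\tilde E(\hat w)>h$, then $K\le\tau$. Since $E^V$ decreases up to time $\tau$, the validation mean $\tilde E^V$ of $\tilde\ell$ then satisfies

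$$\tilde E^V(w_K)\le E^V(w_K)\le E^V(w_{3t})\tag{A.22}$$

Only two iterates are involved, however long training lasts.

For case a, take $h=\bar E(w_{3t})+\epsilon$. Equation A.22 forces one of the two outer validation means to deviate from its expectation by more than $\epsilon/2$. Both losses lie in $[0,L]$, where $L=1+M+|w_{3t}-w_0|$. By Hoeffding's inequality, this has probability at most $2\exp(-V\epsilon^2/(2L^2))$. Integrating over $\epsilon>0$ gives

$$\mathbb E\bigl[(\tilde E(\hat w)-\bar E(w_{3t}))_+\,;\ \tau\ge3t\bigr]\le C\,\mathbb EL/\sqrt n$$

By equation A.7, $\mathbb E|w_{3t}-\bar w_{3t}|\lesssim t/\sqrt n$. Together with equations 3.1, A.20, and A.21, this proves equation 3.5.

For case b, let $\ell^*$ be the loss of the regression function $f^*$. For fixed weights, let $\tilde f$ be the projected output and put $X=\tilde\ell-\ell^*$. Its mean is $\mu=\frac12\mathbb E|\tilde f-f^*|^2$. Also $|X|\le2$ and $|X|\le2|\tilde f-f^*|$, so $\mathbb EX^2\le8\mu$. By Bernstein's inequality, the validation mean of $X$ exceeds $\mu/2$ except with probability at most $e^{-cV\mu}$.

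Let $Z$ be the validation mean of $\ell(w_{3t},\cdot)-\ell^*$, and take $h=E^*+\epsilon$. Conditionally on the training sample, equation A.22 gives

$$\Pr[\tau\ge3t,\ \tilde E(\hat w)>E^*+\epsilon]\le\Pr[Z>\epsilon/2]+e^{-cV\epsilon}$$

At $w_{3t}$, write $\ell-\ell^*=(\ell-\tilde\ell)+X$. The first part is nonnegative, so

$$\mathbb EZ_+\le(\bar E-\tilde E)(w_{3t})+\mu+\sqrt{8\mu/V}\le2\,[\bar E(w_{3t})-E^*]+2/V$$

Integrating over $\epsilon$, and then over the training sample, yields

$$\mathbb E[\tilde E(\hat w)-E^*;\ \tau\ge3t]\le4\,[\mathbb E\bar E(w_{3t})-E^*]+C/n$$

With equations 3.1, A.20, and A.21, this proves equation 3.6.
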